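# From Two Voters to Many: Near-Optimal Proportionality for Public Decisions with Locally Repairable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voters with additive utilities, between 0 and 1 per issue, must decide $m$ issues under a feasibility constraint. We ask for the smallest additive loss at which extended justified representation (EJR) can be guaranteed. We study *$k$-repairable* constraints, where a feasible outcome can adopt any decision of another by changing at most $k$ of the issues on which the two differ. For every such constraint, the loss for arbitrarily many voters is at most $O(k\log^3 m)$ times the loss for two voters, where both losses are maximised over all ways of deciding some issues in advance. For the $k$-restrictive implication constraints of Chingoma, Grandi and Novaro, we deduce that a treewidth parameter determines the optimal loss up to factors polynomial in $k$ and $\log m$. A class closed under fixing issues and under products admits EJR up to a constant factor and a constant loss exactly when it is $k$-repairable for some $k$. For arbitrary constraints, a two-voter loss of at most $\Delta\ge1$ under every fixing of issues yields the core up to $O(\sqrt{\Delta m})$.

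## 1 Introduction

A city is redesigning its street network. For each street it must choose between parking, a cycle lane and a bus lane, and each choice limits what can be done on a few adjoining streets. The planners have found that any dispute between two parties can be settled with each getting about half of what it wants. The actual consultation, however, involves hundreds of overlapping interests of very different sizes. Can each of them still receive its proportional share?

Chingoma, Grandi and Novaro (2024) set out to determine how much proportionality survives when public issues are interconnected. They show that a package of issues can defeat justified representation with just two voters. They then turn to *$k$-restrictive* implication constraints, under which one decision affects at most $k-1$ others, and they ask about more expressive constraints. This leaves open what makes a particular constraint costly, and whether large electorates face obstacles that two voters do not.

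We answer both questions for *$k$-repairable* constraints. This class contains the $k$-restrictive constraints, matroid bases, matchings and intersections of boundedly many matroids. We allow any number of alternatives per issue and additive utilities in $[0,1]$. Our main result, Theorem 1, is

$$\operatorname{loss}_2^*(\mathcal C)\ \le\ \operatorname{loss}^*(\mathcal C)\ \le\ O(k\log^3 m)\cdot\operatorname{loss}_2^*(\mathcal C).$$

Here $\operatorname{loss}^*$ is the best additive loss for EJR with any number of voters, and $\operatorname{loss}_2^*$ is the best loss when two voters each claim half of their maximum. Both are worst cases over the ways of fixing some issues. Groups give up no multiplicative factor of their claims.

Recursively halving the electorate does not prove this, since a compromise that is fair to a side can leave one of its members with nothing. The statement is in fact false without repairability (Example 2). We turn two-voter compromises into transfers whose cost is measured on the recipient's own scale. We then schedule the transfers at decreasing sizes, so that the loss per voter does not grow with the electorate.

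For $k$-restrictive implication constraints, we identify the loss with a treewidth parameter, up to factors polynomial in $k$ and $\log m$. The matching lower bound uses utilities other than 0 and 1. We also give an example with linear loss in the original model of Chingoma et al., with consistent ballots and non-binary issues. It contradicts the guarantee they state for their Greedy MeCorA rule.

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the main theorem, and Section 5 applies it to implications. Section 6 treats constraints that are not repairable. Table 1 lists the results.

## 2 Related Work

Conitzer et al. (2017) study individual proportionality for public decisions with additive utilities. Freeman et al. (2020), Skowron and Górecki (2022) and Chandak et al. (2024) adapt EJR (Aziz et al., 2017) to independent issues. For $k$-restrictive constraints, Chingoma et al. (2024) state a factor $1/k$ for binary issues and a factor $2/(k+1)$ for consistent ballots, besides the claim discussed in Section 5.

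Closest to our guarantees are those of Fain et al. (2018). They obtain the core up to an additive 2 for matroid bases. For matchings they obtain a factor $1+\delta$ with additive error $8+6/\delta$, which gives an additive loss of $O(\sqrt m)$. Our Theorem 11 uses their smoothed Nash welfare. Masařík et al. (2024), Mavrov et al. (2023) and Skowron (2026) handle general constraints with axioms in which a group's claim depends on what the other voters could select. We keep the full proportional claim and measure the shortfall.

Fair representation has also been studied for particular structures, including paths (Alishahi and Meunier, 2017), matchings (Arman et al., 2021), and matchings and matroid intersection (arXiv:2612.47190). Methods tailored to one structure can give smaller errors than ours. We know of no earlier reduction from many voters to two for general repairable constraints.

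Maximising over restrictions and halving repeatedly are ideas from hereditary discrepancy (Lovász et al., 1986; Doerr and Srivastav, 2003). Patching two solutions of a Lagrangian problem appears in Berger et al. (2011). Repairability adapts the $k$-extendible systems of Mestre (2006).

| Constraints | Result for additive utilities in $[0,1]$ | Reference |
|---|---|---|
| $k$-repairable | $\operatorname{loss}^*\le O(k\log^3m)\operatorname{loss}_2^*$ | Theorem 1 |
| $k$-restrictive, treewidth parameter $\tau$ | $\Omega(\tau/k)\le\operatorname{loss}\le O(k^2(\tau+1)\log^4m)$ | Theorem 8 |
| Class closed under restrictions and products | Constant factor with constant loss iff $k$-repairable for some $k$ | Theorem 10 |
| Arbitrary | Core up to $28\sqrt{\Delta m}$, where $\Delta=\max\{1,\operatorname{loss}_2^*\}$ | Theorem 11 |

*Table 1: Overview of the results.*

## 3 The Model

There are $n$ voters and $m\ge2$ issues. Issue $t$ has a finite domain $D_t$. A *constraint* is a non-empty set $\mathcal C\subseteq D_1\times\dots\times D_m$ of feasible outcomes. Voter $i$ has a value $u_i(t,d)\in[0,1]$ for each $d\in D_t$, and her utility is $u_i(w)=\sum_t u_i(t,w_t)$.

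A *plain ballot* gives value 1 to one alternative of each issue and 0 to the others. It is *consistent* if the chosen alternatives form a feasible outcome. For a vector $f$ we write $f(S)=\sum_{j\in S}f_j$, and $|f|$ is the sum of all its entries. Throughout, $\Lambda=\log_2(2m)$.

### 3.1 Justified Representation and Its Loss

**Definition 1 ($\alpha$-EJR-$\beta$).** The *claim* of a non-empty group of voters $N'$ is

$$\operatorname{cl}(N')=\frac{|N'|}{n}\max_{y\in\mathcal C}\sum_t\min_{i\in N'}u_i(t,y_t).$$

An outcome $w\in\mathcal C$ provides *$\alpha$-EJR-$\beta$* if every such group has a member $i$ with $u_i(w)\ge\alpha\operatorname{cl}(N')-\beta$. We omit $\alpha$ when it equals 1.

For consistent plain ballots the claim is $|T||N'|/n$, where $T$ is the set of issues on which the group agrees. The axiom $\alpha$-agrEJR$_{\mathcal C}$-$\beta$ of Chingoma et al. makes this demand only for groups with a *deviation*. This is a non-empty set of at most $|T||N'|/n$ issues in $T$, all lost by the group, that can be switched to its choice without leaving $\mathcal C$. For consistent plain ballots, Definition 1 therefore implies their axiom.

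A *restriction* of $\mathcal C$ is obtained by fixing some issues (possibly none) to the decisions of a feasible outcome and deleting those issues. For $x,y\in\mathcal C$, let $\mathcal C_{x,y}$ be the set of feasible outcomes that agree with $x$ wherever $x$ and $y$ agree. We identify it with the corresponding restriction.

**Definition 2 (Loss).** Let $\operatorname{loss}(\mathcal C)$ be the least $\beta\ge0$ such that every profile, with any number of voters, admits an outcome providing EJR-$\beta$. Let $\operatorname{loss}_2(\mathcal C)$ be the least $\beta\ge0$ such that any two voters have an outcome $w\in\mathcal C$ with

$$u_i(w)\ge\tfrac12\max_{y\in\mathcal C}u_i(y)-\beta\qquad(i=1,2).$$

The maxima of these quantities over all restrictions of $\mathcal C$ are $\operatorname{loss}^*(\mathcal C)$ and $\operatorname{loss}_2^*(\mathcal C)$. We put $\Delta=\max\{1,\operatorname{loss}_2^*(\mathcal C)\}$.

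Clearly $\operatorname{loss}_2\le\operatorname{loss}$. If $|\mathcal C|=1$, all losses are zero. Otherwise two voters disputing a single issue give $\operatorname{loss}_2\ge1/2$, so $\Delta\le2\operatorname{loss}_2^*$.

### 3.2 Repairable Constraints

**Definition 3 ($k$-repairable).** Let $k\ge1$. A constraint is *$k$-repairable* if, for all $x,y\in\mathcal C$ and every issue $t$, some $z\in\mathcal C_{x,y}$ has $z_t=y_t$ and differs from $x$ on at most $k$ issues.

Restrictions inherit this property.

**Example 1.** Let each binary issue say whether an element is selected. The bases of a matroid are 2-repairable, by basis exchange. Matchings are 3-repairable, since a new edge displaces at most two edges. Common independent sets of $p$ matroids are $(p+1)$-repairable. The package $\{0^m,1^m\}$ requires $k=m$.

## 4 Justified Representation with Repairable Constraints

**Theorem 1.** *Every $k$-repairable constraint on $m$ issues satisfies*

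$$\operatorname{loss}_2^*(\mathcal C)\le\operatorname{loss}^*(\mathcal C)\le O(k\log^3m)\cdot\operatorname{loss}_2^*(\mathcal C),$$

*with an absolute implied constant.*

We first replace groups by *agents*. Agent $j$ has an additive utility $u_j$ as above, a maximum $U_j=\max_{y\in\mathcal C}u_j(y)$, and an *entitlement* $a_j\ge0$, where $\sum_ja_j\le1$. The reduction is the greedy cohesive argument (see Peters et al., 2021).

**Lemma 2.** *Suppose that every collection of agents has an outcome $w\in\mathcal C$ with $u_j(w)\ge\alpha a_jU_j-\beta$ for all $j$. Then $\alpha$-EJR-$\beta$ can always be provided.*

*Proof.* Repeatedly remove a group of largest claim among the remaining voters, obtaining a partition $N_1,N_2,\dots$. Give agent $j$ the entitlement $|N_j|/n$ and the values $\min_{i\in N_j}u_i(t,d)$. In the promised outcome, every member of $N_j$ has utility at least $\alpha\operatorname{cl}(N_j)-\beta$.

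Given a group $N'$, let $N_j$ be the first part that meets it. Then $N'$ was available when $N_j$ was chosen, so $\operatorname{cl}(N_j)\ge\operatorname{cl}(N')$. Any voter in $N'\cap N_j$ is the required member. ∎

### 4.1 Compromises between Two Outcomes

The next two lemmas hold for all constraints. Given $x,y\in\mathcal C$, let $F$ be the set of issues on which they differ. For $z\in\mathcal C_{x,y}$ put

$$L(z)=\{t\in F:z_t\ne x_t\},\qquad G(z)=\{t\in F:z_t=y_t\}.$$

We have $G(z)\subseteq L(z)$. The inclusion can be strict because $z$ may use a third alternative.

**Lemma 3.** *Let $M>0$, $p,q\in[0,M]^F$ and $\theta\in\{1,\frac12,\frac14,\dots\}$. Some $z\in\mathcal C_{x,y}$ satisfies*

$$p(L(z))\le\theta p(F)+2M\Delta,\qquad q(G(z))\ge\theta q(F)-2M\Delta.$$

*Proof.* For $\theta=1$ take $z=y$. Given $z$ for $\theta$, consider two voters in $\mathcal C_{x,z}$. The first values $x_t$ at $p_t/M$ for $t\in L(z)$. The second values $y_t$ at $q_t/M$ for $t\in G(z)$. All other values are zero, so their maxima are attained at $x$ and $z$.

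The definition of $\Delta$ gives $z'\in\mathcal C_{x,z}\subseteq\mathcal C_{x,y}$ with

$$p(L(z'))\le\tfrac12p(L(z))+M\Delta,\qquad q(G(z'))\ge\tfrac12q(G(z))-M\Delta.$$

This proves the statement for $\theta/2$. ∎

A *score of width $M$* is a function $X(z)=\sum_tX_t(z_t)$ in which each $X_t$ takes values in some real interval of length $M$. For two scores at once, a single outcome can nearly replace a lottery between two outcomes.

**Lemma 4.** *Let $X,Y$ be scores of width $M$. Let $\bar X,\bar Y$ be their expectations under a lottery between $x,y\in\mathcal C$. Some $z\in\mathcal C_{x,y}$ has $X(z)\ge\bar X-40M\Delta\Lambda$ and $Y(z)\ge\bar Y-40M\Delta\Lambda$.*

*Proof.* Scale so that $M=1$. We first describe a bisection step for a score $Z$ of width 1. Shift each $Z_t$ into $[0,1]$, and apply Lemma 3 with $\theta=1/2$, $p_t=2+Z_t(x_t)$ and $q_t=2+Z_t(y_t)$. With $P=F\setminus L(z)$ and $G=G(z)$, we get

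$$p(P)\ge\tfrac12p(F)-6\Delta,\qquad q(G)\ge\tfrac12q(F)-6\Delta.$$

Hence $|P|,|G|\ge|F|/3-2\Delta$, so $z$ is within Hamming distance $\frac23|F|+2\Delta$ of both $x$ and $y$. Adding the two inequalities and using $|P|+|G|\le|F|$ gives

$$Z(z)\ge\tfrac12\big(Z(x)+Z(y)\big)-12\Delta.$$

Now shift $X,Y$ so that $\bar X=\bar Y=0$. If both are non-negative at $x$, or both at $y$, we are done. Otherwise the points $(X(x),Y(x))$ and $(X(y),Y(y))$ are negative multiples of each other, and each has coordinates of strictly opposite signs. Thus some convex combination $Z$ of $X$ and $Y$ vanishes at both $x$ and $y$, and $X-Y$ has opposite signs there.

Bisect the pair using $Z$. Replace one endpoint by the new outcome so that $X-Y$ remains non-negative at one end and non-positive at the other. After $\lceil\log_{3/2}m\rceil\le2\Lambda$ such steps, the endpoints are at distance at most $1+6\Delta\le7\Delta$, and both have $Z\ge-24\Delta\Lambda$. As $X-Y$ has width 2, both have $|X-Y|\le14\Delta$. Finally, $\min\{X,Y\}\ge Z-|X-Y|$. ∎

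### 4.2 Transfers between Agents

Fix a $k$-repairable constraint and a collection of agents. Discard those with $U_j=0$. Let $y^j$ be a best outcome for agent $j$. We may assume that $u_j(t,d)=0$ whenever $d\ne y^j_t$, since this preserves $U_j$ and only lowers utilities. Put

$$\kappa=260k\Delta\Lambda,\qquad\varepsilon_j=\kappa/U_j.$$

A *state* is a non-negative vector $f$ with $|f|\le1$ for which some *witness* $x\in\mathcal C$ has $u_j(x)\ge f_jU_j$ for all $j$. Thus $f_j$ is a share of her maximum that we credit to agent $j$.

The next lemma lets an agent $i$ draw share away from a chosen set $J$. Its cost is $\varepsilon_i$, however small the maxima of the other agents are. This is where repairability is used.

**Lemma 5 (Transfer).** *Let $f$ be a state, $J$ a set of agents, $i\notin J$ and $\varepsilon_i\le\theta\le1$. There is a state $f'$ such that*

1. *$f'_i\le f_i+8\theta$, and $f'_j\le f_j$ for all $j\ne i$;*
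2. *$|f'|\ge|f|-\varepsilon_i$;*
3. *$f'(J)\le(1-\theta/4)f(J)$.*

*Proof.* Let $x$ witness $f$ and let $y=y^i$. Let $\eta\in(\theta/2,\theta]$ be a power of 2, and put $M=k/U_i$. Define $g_t=u_i(t,y_t)/U_i\le M$ for $t\in F$, and let $s=u_i(x)/U_i-f_i\in[0,1]$ be the uncredited share of $i$. Then $f_i+s+g(F)=1$.

Let $v_t$ be the vector with entries $f_ju_j(t,x_t)/u_j(x)$ for $j\ne i$, read as 0 if $f_j=0$, and with entry 0 at $i$. It records the credit resting on issue $t$. Call $t$ *heavy* if $|v_t|>2M$. Writing $e_i$ for the unit vector, put $\ell_t=Me_i$ for heavy $t$ and $\ell_t=v_t$ otherwise. For $z\in\mathcal C_{x,y}$ define

$$h(z)=\big(\eta s+g(G(z))\big)e_i-\sum_{t\in L(z)}\ell_t.$$

*Step 1: some outcome gives every agent $j$ utility at least $(f_j+h_j(z))U_j$.* Starting from $z$, restore the decision of $x$ on each heavy issue of $L(z)$ in turn, using Definition 3. A repair leaves intact every issue that already agrees with $x$, and it costs agent $i$ at most $k$. This proves the assertion for $i$.

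The final outcome differs from $x$ only on non-heavy issues of $L(z)$. An agent $j\ne i$ with $f_j>0$ therefore keeps utility at least $u_j(x)(f_j+h_j(z))/f_j\ge(f_j+h_j(z))U_j$. If $f_j=0$, there is nothing to prove.

*Step 2: one price vector.* Let $\pi$ assign a price in $[1,2]$ to each agent. The definition of heavy issues gives $\pi\cdot\ell_t\le\min\{\pi\cdot v_t,4M\}$. Apply Lemma 3 with fraction $\eta$ and the weights

$$p_t=g_t+\pi\cdot\ell_t,\qquad q_t=g_t+\pi_ig_t,$$

which are at most $5M$. Since $p(F)\le3$, the resulting $z$ has

$$g(L(z))\le3\eta+10M\Delta.\tag{1}$$

Since $G(z)\subseteq L(z)$, it also has

$$\pi\cdot h(z)\ \ge\ \pi_i\eta s+q(G(z))-p(L(z))\ \ge\ \eta\,\pi\cdot(e_i-f)-20M\Delta.\tag{2}$$

The last inequality uses $s+g(F)=1-f_i$ and $\sum_t\pi\cdot v_t=\sum_{j\ne i}\pi_jf_j$.

*Step 3: two price vectors.* Let $\pi^1$ equal 1 everywhere. Let $\pi^2$ equal 1 on $J$ and 2 elsewhere. The functions

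$$X^r(z)=\pi^r\cdot\big(h(z)-\eta(e_i-f)\big)+20M\Delta\qquad(r=1,2)$$

are scores of width $6M$. Consider the convex hull of the points $(X^1(z),X^2(z))$ over all $z\in\mathcal C_{x,y}$ satisfying (1). By Step 2, every convex combination of the two coordinates is non-negative at one of these points. By separation, the hull meets the non-negative quadrant.

Moving in direction $(1,1)$, we reach a boundary point of the hull in that quadrant. It is a mixture of the points of two outcomes $z^1,z^2$ satisfying (1). Lemma 4 gives $z\in\mathcal C_{z^1,z^2}$ such that $h=h(z)$ satisfies

$$\pi^r\cdot h\ge\eta\,\pi^r\cdot(e_i-f)-\varepsilon_i\qquad(r=1,2).$$

Moreover $L(z)\subseteq L(z^1)\cup L(z^2)$, so $h_i\le7\eta+20M\Delta\le8\theta$.

*Step 4: the new state.* Put $\sigma=\sum_jh_j$ and $\rho=-h(J)\ge0$. As $|f|\le1$, Step 3 gives

$$\sigma\ge-\varepsilon_i,\qquad2\sigma+\rho\ge\eta f(J)-\varepsilon_i.$$

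Start from $f+h$. If $\rho<\eta f(J)/2$, lower the entries in $J$ by a further total of $\eta f(J)/2-\rho$, keeping them non-negative. The change in the sum of all entries is then

$$\sigma+\rho-\eta f(J)/2\ge(\rho-\varepsilon_i)/2\ge-\varepsilon_i.$$

In either case the entries in $J$ now sum to at most $(1-\eta/2)f(J)$. Finally, raise entry $i$ to 0 if it is negative, and lower it until the sum is 1 if the sum exceeds 1. By Step 1 the result is a state, and it has all three properties. ∎

### 4.3 From Transfers to Proportional Shares

**Proposition 6.** *Let $\mathcal C$ be $k$-repairable and $K=2^{22}\Lambda^2$. Every collection of agents has an outcome $w\in\mathcal C$ with $u_j(w)\ge a_jU_j-2K\kappa$ for all $j$.*

We start by giving everything to one agent and halve the permitted surplus in each phase. Surplus is permitted only to a set $B$ of agents with large entitlements. It is removed by a set $A$ of agents whose transfers are cheap enough to be made in small steps.

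*Proof.* Agents with $a_j\le2K\varepsilon_j$ are satisfied by every outcome, so remove them. If any agents remain, scale their entitlements up to sum to 1. Put

$$\varepsilon=\sum_j\varepsilon_j,\qquad\gamma_j=\varepsilon_j/\varepsilon,\qquad c_j=a_j-K\varepsilon_j.$$

Then $c_j\ge a_j/2$, $|c|=1-K\varepsilon$, $\varepsilon<1/(2K)$ and $\gamma_j\ge\varepsilon_j\ge1/m$. Suppose that the proposition fails. Then

$$\text{every state }f\text{ has an agent }i\text{ with }f_i<c_i-K\varepsilon_i.\tag{3}$$

Let $\gamma$ be a median among the numbers $\gamma_j$, weighted by $a$. Thus $\{j:\gamma_j\le\gamma\}$ and $\{j:\gamma_j\ge\gamma\}$ each have entitlement at least $1/2$. Put

$$A=\{j:\gamma_j\le\gamma\},\qquad B=\{j:a_j\ge\gamma/4\}.$$

An agent outside $B$ with $\gamma_j\ge\gamma$ has $a_j<\gamma_j/4$, so such agents have total entitlement at most $1/4$. Hence $a(B)\ge1/4$. It follows that $c(A)\ge1/4$ and $c(B)\ge1/8$.

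Call a state *$\delta$-balanced* if $f_j\le c_j$ outside $B$ and $(1-\delta)f_j\le c_j$ in $B$. Such a state has $f(S)\le c(S)+\delta$ for every set $S$.

**Claim.** *Let $K\varepsilon/2\le\delta\le1$. From a $\delta$-balanced state we can reach a $\delta/2$-balanced state while lowering $|f|$ by at most $2^{21}\Lambda\varepsilon$.*

The claim finishes the proof. For $j\in B$, the unit vector $e_j$ is a 1-balanced state. Apply the claim with $\delta=1,\frac12,\dots$ for as long as $\delta\ge K\varepsilon/2$. Since $K\varepsilon/2\ge1/m$, there are at most $\Lambda$ applications. The final state thus has $|f|\ge1-K\varepsilon/2$. It is also $\delta$-balanced for some $\delta<K\varepsilon/2$, so $|f|\le|c|+\delta<1-K\varepsilon/2$, a contradiction.

*Proof of the claim.* Set $\hat c_j=(1+\delta/4)c_j$ in $B$ and $\hat c_j=c_j$ elsewhere. Call agent $i$ *hungry* if $\hat c_i-f_i\ge\delta\gamma_i/64$.

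Every state has a hungry agent. If $\delta\ge64K\varepsilon$, this follows from $\sum_j\gamma_j=1$ and

$$|\hat c|-|f|\ge\delta/32-K\varepsilon\ge\delta/64.$$

If $\delta<64K\varepsilon$, the agent in (3) is hungry.

Let $R=\{j\in B:f_j>(1+\delta/2)c_j\}$ be the current set of *rich* agents. No hungry agent is rich. While $R\ne\emptyset$, apply Lemma 5 in one of two ways.

- **Type I.** If $A$ contains a hungry agent $i$, use this agent and $J=R$.
- **Type II.** Otherwise use a hungry agent $i\notin A$ and $J=A$.

In both cases take $\theta=\delta\gamma_i/512$. This lies in $[\varepsilon_i,1]$ because $\delta\ge512\varepsilon$. The recipient ends at or below $\hat c_i$, and nobody else gains. So the state remains $\delta$-balanced and $R$ never grows. When $R$ is empty, the state is $\delta/2$-balanced.

Consider any finite initial part of this process. Let $\Theta_1$ and $\Theta_2$ be the sums of $\theta$ over its steps of types I and II.

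*Steps of type I.* Put $E=\sum_{j\in R}(f_j-c_j)$. It never increases, and balancedness gives $E\le\delta f(R)\le\delta$. Each rich agent contributes more than $\delta c_j/2\ge\delta\gamma/16$ to $E$.

A step of type I has $\theta\le\delta\gamma/16$. If an agent leaves $R$, then $E$ drops by at least $\theta$. Otherwise it drops by at least $\theta f(R)/4$. In both cases it drops by at least $\theta E/(4\delta)$. As $E\ge\delta/(16m)$ before the last such step,

$$\Theta_1\le4\delta\ln(16m)+\delta\le13\delta\Lambda.$$

*Steps of type II.* Before such a step nobody in $A$ is hungry, so

$$f(A)\ge c(A)-\delta/64\ge1/5.$$

The step therefore lowers $f(A)$ by at least $\theta/20$. Initially $f(A)\le c(A)+\delta$, and steps of type I raise $f(A)$ by at most $8\Theta_1$ in total. Comparing these bounds just before the last step of type II gives

$$\Theta_2\le20(2\delta+8\Theta_1)+\delta.$$

Altogether $\Theta_1+\Theta_2\le2200\,\delta\Lambda$. Every step has $\theta\ge1/m$, so the process terminates. A step lowers $|f|$ by at most $\varepsilon_i=512\varepsilon\theta/\delta$. The total decrease is at most $512\cdot2200\,\Lambda\varepsilon\le2^{21}\Lambda\varepsilon$. ∎

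*Proof of Theorem 1.* The first inequality is immediate. Every restriction is $k$-repairable, and its values of $m$ and $\Delta$ are no larger than those of $\mathcal C$. Proposition 6 and Lemma 2 bound its loss by $2K\kappa=O(k\Delta\log^3m)$. Finally, $\Delta\le2\operatorname{loss}_2^*(\mathcal C)$ unless all losses vanish. ∎

## 5 Justified Representation with Implication Constraints

Let $\mathcal C$ consist of the outcomes satisfying a set of implications $(s,d)\to(t,d')$, each meaning that $w_s=d$ forces $w_t=d'$. For $w\in\mathcal C$, Chingoma et al. define a digraph $\mathcal G_w$ on issue–decision pairs. Each implication contributes the arc $(s,d)\to(t,d')$ if $w_t\ne d'$. If $w_s=d$, it contributes all arcs $(t,e')\to(s,e)$ with $e'\ne d'$ and $e\ne d$.

We call $\mathcal C$ *$k$-restrictive* if, in every $\mathcal G_w$, each vertex reaches at most $k-1$ others. Their definition asks that the maximum equal $k-1$, which is a special case.

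**Definition 4 (Treewidth parameter).** For $x,y\in\mathcal C$, let $\Gamma_{x,y}$ be the digraph on the issues where $x$ and $y$ differ. It has an arc $s\to t$, for $s\neq t$, whenever $(s,y_s)\to(t,y_t)$ or $(t,x_t)\to(s,x_s)$ is one of the implications. Let $\tau(\mathcal C)\ge0$ be the largest treewidth of these graphs, ignoring directions.

In particular, $\tau$ is at most the treewidth of the graph joining issues that occur in a common implication. We write $x[S\leftarrow y]$ for the outcome that follows $y$ on $S$ and $x$ elsewhere.

**Lemma 7.** *Let $\mathcal C$ be $k$-restrictive and $x,y\in\mathcal C$. In $\Gamma_{x,y}$ the following hold.*

1. *If $s\to t$ is an arc, no feasible $z$ has both $z_s=y_s$ and $z_t=x_t$.*
2. *If no arc leaves a vertex set $S$, then $x[S\leftarrow y]\in\mathcal C$.*
3. *Every vertex reaches at most $k-1$ others, and all in- and out-degrees are below $k$.*

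*Consequently $\mathcal C$ is $k$-repairable.*

*Proof.* Part 1 is immediate. For part 2, an implication violated by $x[S\leftarrow y]$ must involve one issue in $S$ and one in $F\setminus S$, since $x$ and $y$ satisfy it. If its premise is on the issue in $S$, both its literals come from $y$. Otherwise both come from $x$. Either way it gives an arc leaving $S$.

For part 3, each arc $s\to t$ gives an arc $(s,y_s)\to(t,y_t)$ in $\mathcal G_x$, and $\Gamma_{y,x}$ is the reverse of $\Gamma_{x,y}$. For repairability, apply part 2 to the set consisting of $t$ and all vertices it reaches. ∎

We use two published facts. First, an $m$-vertex graph of treewidth at most $\tau$ has pathwidth $O((\tau+1)\log m)$ (see Bodlaender, 1998). Second, suppose that every subgraph $H$ of a graph can be split, by deleting at most $b$ vertices, into two non-adjacent sets of size at most $2|V(H)|/3$. Then the graph has treewidth at most $15b$ (Dvořák and Norin, 2019).

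**Theorem 8.** *Every $k$-restrictive implication constraint satisfies*

$$\frac{\tau(\mathcal C)}{150k}\le\operatorname{loss}_2(\mathcal C)\le\operatorname{loss}(\mathcal C)\le O\big(k^2(\tau(\mathcal C)+1)\log^4m\big).$$

*Proof. Upper bound.* Take two voters in a restriction, with best outcomes $x,y$ viewed as members of $\mathcal C$. Order the vertices of $\Gamma_{x,y}$ by first appearance in a path decomposition of width $\omega=O((\tau+1)\log m)$. For each prefix, some set $Q$ of at most $\omega+1$ vertices meets all arcs between the prefix and its complement.

Cut the order so that each side carries at least half of $\sum_{t\in F}u_1(t,x_t)$, minus 1. Let $S$ be a side that carries at least half of $\sum_{t\in F}u_2(t,y_t)$. Add to $S$ all vertices it reaches. Each new vertex is in $Q$ or reachable from it, so there are at most $k(\omega+1)$ of them.

Now $x[S\leftarrow y]$ is feasible in the restriction. Both voters get half their maximum up to $1+k(\omega+1)$. Hence $\operatorname{loss}_2^*=O(k(\tau+1)\log m)$, and Theorem 1 applies.

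*Lower bound.* We may assume that $\beta=\operatorname{loss}_2(\mathcal C)\ge1/2$. Let $(V,E)$ be a subgraph of some $\Gamma_{x,y}$, with degree functions $\operatorname{in}$ and $\operatorname{out}$. For $t\in V$ set

$$u_1(t,x_t)=\frac{2k+\operatorname{in}(t)}{3k},\qquad u_2(t,y_t)=\frac{2k+\operatorname{out}(t)}{3k},$$

and let all other values be zero. Take an outcome with loss at most $\beta$ for both voters. Let $P,Q\subseteq V$ be the issues on which it follows $x$ and $y$ respectively, and let $W$ be the rest of $V$. Then

$$\min\big\{2k|P|+\operatorname{in}(P),\ 2k|Q|+\operatorname{out}(Q)\big\}\ge k|V|+|E|/2-3k\beta.\tag{4}$$

In particular, $|P|,|Q|\ge|V|/3-\beta$.

By Lemma 7, no arc goes from $Q$ to $P$. If $b$ arcs go from $P$ to $Q$, it follows that $\operatorname{in}(P)+\operatorname{out}(Q)\le|E|-b$. Adding the two bounds in (4) gives $2k|W|+b\le6k\beta$.

Delete $W$, one end of each of these $b$ arcs, and up to $\lceil\beta\rceil$ further vertices from each of $P$ and $Q$. This removes at most $10k\beta$ vertices and leaves two non-adjacent sets of size at most $2|V|/3$. Hence $\tau\le150k\beta$. ∎

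For fixed $k$, bounded treewidth thus gives polylogarithmic loss, and the loss is $\Omega(m)$ when $\tau=\Omega(m)$. The upper bound covers consistent plain ballots. For such ballots and arbitrary domains, Chingoma et al. state that Greedy MeCorA provides agrEJR$_{\mathcal C}$-$(k-1)$, regardless of treewidth. The next result shows that no rule can do so.

**Proposition 9.** *There are constants $k$ and $c>0$ and arbitrarily large elections with a $k$-restrictive constraint, non-binary domains of bounded size and consistent plain ballots, in which no outcome provides agrEJR$_{\mathcal C}$-$\beta$ for any $\beta\le cm$.*

*Proof.* For some $h>0$ there are arbitrarily large cubic graphs $(V,E)$ in which at least $h|S|$ edges leave each set $S$ of at most half the vertices (see Hoory et al., 2006). Such a set touches at least $(3+h)|S|/2$ edges. Put $\nu=|V|$ and $\rho=\frac32+\frac3{3+h}<\frac52$. Choose an integer $g\ge3$ and $\eta\in(0,1)$ with

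$$\frac{\rho}{g-1}+\eta<(1-\eta)\frac5{2g},\tag{5}$$

and let $q=\lceil g/\eta^2\rceil$.

Each edge is an issue with domain $\{1,\dots,g\}$, as is one additional *free* issue. Each pair $(v,j)$ with $v\in V$ and $1\le j\le g$ is an issue with domain $\{0,\dots,q\}$. The implications are $((v,j),0)\to(e,j)$ for all edges $e\ni v$.

In $\mathcal G_w$, the vertex $((v,j),0)$ points to at most three vertices $(e,j)$. Each vertex $(e,j)$ points to at most $2q$ vertices, none of which has outgoing arcs. So we may take $k=6q+4$.

For $1\le j\le g$ and $1\le r\le q$ there is a voter $(j,r)$. She chooses $j$ on the edges and the free issue, 0 on the issues $(v,j)$, and $r$ everywhere else. These ballots are consistent.

Fix $w\in\mathcal C$. Some $j$ that is not chosen on the free issue is chosen on at most $3\nu/(2(g-1))$ edges. Let $S=\{v:w_{(v,j)}=0\}$. All edges touching $S$ have decision $j$, so $|S|\le\nu/(g-1)\le\nu/2$. Expansion then gives $|S|\le\frac3{3+h}\cdot\frac\nu{g-1}$.

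At most $g/\eta\le\eta q$ values $r\ge1$ are chosen on more than $\eta\nu$ of the $g\nu$ pair issues. The voters $(j,r)$ with the remaining values of $r$ form at least a $(1-\eta)/g$ fraction of the electorate. They agree on more than $5\nu/2$ issues, and for large $\nu$ the free issue gives them a deviation. Yet each has utility at most $(\rho/(g-1)+\eta)\nu$. By (5), the shortfall is $\Omega(\nu)=\Omega(m)$. ∎

To make the maximal reach exactly $k-1$ at every outcome, add $k$ binary issues tied together by a cycle of implications. This changes utilities by at most $k$.

## 6 Proportionality without Repairability

We now show that repairability cannot be avoided if one wants guarantees independent of $m$. The *product* of two constraints imposes them on disjoint sets of issues.

**Theorem 10.** *Consider a class of constraints closed under restrictions and products.*

1. *If all its members are $k$-repairable, then $\frac1k$-EJR-1 can always be provided.*
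2. *If there is no such $k$, then $\alpha$-EJR-$\beta$ cannot be guaranteed for any constants $\alpha>0$ and $\beta$. Moreover, the class contains constraints with arbitrarily large $m$ and loss $\Omega(m^{1/3})$.*

*Proof.* For part 1, consider agents with $a_j>0$ and best outcomes $y^j$. We use the D'Hondt picking sequence (see Chakraborty et al., 2021): the $r$th turn of agent $j$ occurs at time $r/a_j$, with ties broken arbitrarily. At most $r/a_j-1$ turns precede it.

At her turn, the agent considers the issues $t$ she has not yet picked for which $y^j_t$ is feasible together with all earlier commitments. She commits to $y^j_t$ on the most valuable one, or passes if there is none.

Repair $y^j$ towards an outcome that meets all earlier commitments, once for each commitment of another agent. This shows that at most $k(r/a_j-1)$ issues are unavailable at her $r$th turn, counting those she has already picked. Let $b(\xi)$ be the $\lceil\xi\rceil$th largest of the values $u_j(t,y^j_t)$, and let $b(\xi)=0$ for $\xi>m$. Her $r$th turn earns at least $b(kr/a_j)$. Any outcome meeting all commitments therefore gives her at least

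$$\frac{a_j}k\int_{k/a_j}^\infty b(\xi)\,d\xi\ge\frac{a_jU_j}k-1.$$

Lemma 2 completes part 1.

For part 2, take $x,y\in\mathcal C$ and an issue $t$. Let $z$ be closest to $x$ among the outcomes of $\mathcal C_{x,y}$ with $z_t=y_t$. By assumption, its distance $r$ from $x$ is unbounded over the class. The restriction $\mathcal C_{x,z}$ has $r$ issues. By minimality, each of its outcomes that chooses $y_t$ differs from $x$ on all of them.

Take the product of $g=\lceil\sqrt r\rceil$ copies. Let $g$ voters give value 1 to $y_t$ in every copy. For each copy, add one voter who gives value 1 to the decisions of $x$ in that copy. All other values are zero.

If no copy chooses $y_t$, the first group has claim $g/2$ and gets nothing. Otherwise some voter with claim $r/(2g)$ gets nothing. Both claims are at least $\sqrt r/4$, and the product has at most $2r^{3/2}$ issues. ∎

Even without repairability, small two-voter losses have a strong consequence. Following Fain et al. (2018), say that $w$ is in the *core up to $\beta$* if there are no non-empty group $N'$ and outcome $y\in\mathcal C$ with $\frac{|N'|}nu_i(y)>u_i(w)+\beta$ for all $i\in N'$. This implies EJR-$\beta$.

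**Theorem 11.** *For every constraint and every profile, some feasible outcome is in the core up to $28\sqrt{\Delta m}$.*

*Proof.* We have $\Delta\le m$. Let $\theta$ be a power of 2 in $(\frac12\sqrt{\Delta/m},\sqrt{\Delta/m}]$. Put $s=2\theta m+4\Delta$ and $\xi=8\Delta/\theta$. Let $x\in\mathcal C$ maximise $\sum_i\ln(u_i(x)+\xi+s)$, and define

$$\lambda_i=\frac1{u_i(x)+\xi},\qquad\mu_i=\frac1{u_i(x)+\xi+2s},\qquad M=\sum_i\lambda_i.$$

Given $y\in\mathcal C$, apply Lemma 3 with the weights

$$p_t=M+\sum_i\lambda_iu_i(t,x_t),\qquad q_t=M+\sum_i\mu_iu_i(t,y_t),$$

which lie in $[M,2M]$. The resulting $z$ has $|L(z)|\le p(L(z))/M\le s$.

Within distance $s$ of $u_i(x)$, the slope of voter $i$'s logarithm lies in $[\mu_i,\lambda_i]$. Since $|G(z)|\le|L(z)|$, moving from $x$ to $z$ raises the objective by at least $q(G(z))-p(L(z))$. Optimality of $x$ therefore gives $q(F)-p(F)\le8M\Delta/\theta=M\xi$. Using $\mu_i\le\lambda_i$ on the issues outside $F$, we obtain

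$$\sum_i\mu_iu_i(y)\le\sum_i\lambda_i\big(u_i(x)+\xi\big)=n.$$

A group blocking with $y$ by more than $\xi+2s$ would alone contribute more than $n$ to the left side. Finally, $\xi+2s\le28\sqrt{\Delta m}$. ∎

**Example 2.** Let the feasible outcomes be the independent sets of $g$ disjoint stars with $r$ leaves each. Then $\Delta\le2$. Indeed, order the issues star by star and let two voters cut and choose, as in the proof of Theorem 8. A conflict can arise only in the star that is cut. In that case their best outcomes differ on its centre, and rejecting the centre resolves the conflict.

Let $g$ voters give value 1 to each selected centre. For each star, add one voter who gives value 1 to each of its selected leaves.

With $r=g^2$, every outcome leaves some group of claim $g/2$ with nothing. The constraint is $(r+1)$-repairable, so the factor in Theorem 1 can be as large as $\Omega(\sqrt k)$.

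With $r=g$, either fewer than $g/4$ centres are selected or at least $g/4$ leaf voters get nothing. In the first case the centre voters block, and in the second those leaf voters do. The margin is at least $g/8$, so the order $\sqrt m$ in Theorem 11 is optimal for constant $\Delta$.

## 7 Conclusion

For additive utilities and $k$-repairable constraints, two-voter disputes over partly decided agendas determine the worst-case loss of justified representation up to a factor $O(k\log^3m)$. For $k$-restrictive implications, the obstacle is treewidth. Without repairability, large electorates can be polynomially harder than two voters, but a sublinear two-voter loss in all restrictions still gives the core up to a sublinear error.

We do not know whether the logarithmic factors in Theorem 1 are needed, and the dependence on $k$ is not tight. The lower bounds in Theorems 1 and 8 allow weighted utilities, so a particular constraint may behave better on plain ballots. Our results concern existence: the reduction in Lemma 2 searches over all groups, and an efficient rule with the same guarantee remains to be found.
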